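\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\PU}{\mathcal P_{\mathrm{Unif}}}
\newcommand{\PP}{\mathcal P_{\mathrm{Plant}}}
\newcommand{\ac}{\alpha_{\mathrm c}}
\newcommand{\as}{\alpha_{\mathrm s}}

\title{Clustering is the computational threshold of a uniquely extendible CSP over large alphabets, under lattice assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniquely extendible constraint satisfaction problems generalize $k$-XORSAT. Leaf removal solves them up to the clustering threshold $\ac(k)$, and poissonian DPLL heuristics are known to fail beyond it. For every $k\ge3$ we give an ensemble of such problems in which $\ac(k)$ is the exact threshold for \emph{all} polynomial-time algorithms, under the short integer solution assumption. This assumption follows from the worst-case hardness of lattice problems. The hypergraph is the usual random one, the clauses are independent, and the satisfiability threshold is that of $k$-XORSAT. The alphabet is large, with about $N^\gamma$ bits for each of the $N$ variables and any fixed $\gamma>0$, and clauses are given by circuits. Above $\ac$ no efficient algorithm finds a solution, or leaves the cluster of a random solution that it is given.

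With a larger alphabet, and assuming learning with errors with subexponential modulus, planted formul\ae\ are indistinguishable from random ones at every density, and Unit Propagation is optimal for completing a partly revealed planted solution. For uniformly random constraints over a large enough alphabet of size $d$, possibly constant, we prove unconditionally that algorithms which access the clauses only through Unit Propagations need $\Omega(d^{1/k}N)$ of them above $\ac$.
\end{abstract}

\section*{Introduction}

The phase transitions of random constraint satisfaction problems have long been used to explain why algorithms fail. Before formul\ae\ become unsatisfiable, their solutions split into clusters with frozen variables, and it is widely believed that this makes solutions hard to find \cite{ACO}. The rigorous evidence mostly consists in choosing a class of algorithms and proving that it fails \cite{GS,BH}. Such evidence can mislead: random $k$-XORSAT has a clustered and frozen phase, throughout which Gaussian elimination works.

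Uniquely extendible problems (UE-CSP), introduced by Connamacher and Molloy \cite{CM}, are a natural place to test the belief. They keep the combinatorics of $k$-XORSAT without its linear algebra. Leaf removal solves them as long as the ratio $\alpha$ of clauses to variables is below the clustering threshold $\ac(k)$. Altarelli, Monasson and Zamponi \cite{AMZ}, \cite[Chapter 4]{Alt} showed that poissonian heuristics for the DPLL procedure all fail in the clustered phase, and the thesis \cite{Alt} asks what happens for other heuristics. Yung \cite{Yung} later proved the failure above $\ac$ of certain sequential local algorithms for $k$-XORSAT, for $k\ge9$ or $k\ge13$ depending on the local rule. These works leave open whether $\ac$ is a barrier for efficient computation itself.

We shall prove that it is, for an explicit ensemble over large alphabets and under a standard hypothesis. In this \emph{Feistel ensemble} a clause is an equation $\sum_{i\in a}\pi_{ai}(x_i)=y_a$, where the $\pi_{ai}$ are independent random permutations that are easy to compute and to invert. It has the same satisfiability threshold $\as(k)$ as $k$-XORSAT. Assuming that the short integer solution problem (SIS) is hard, Theorem~\ref{thm:search} states that on any hypergraph these formul\ae\ can be solved efficiently if and only if leaf removal deletes every clause. The computational threshold is therefore exactly $\ac(k)$, and the formul\ae\ with $\ac<\alpha<\as$ are satisfiable and hard. Moreover, starting from a random solution, an efficient algorithm can sample its cluster but cannot reach another one.

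The second half of \cite{Alt} concerns Feige's hypothesis \cite{Feige} that random formul\ae\ of large density are hard to refute. For $k$-SAT, planted formul\ae\ of large density are recognized by message passing \cite{FMV}, and the thesis ends by asking about problems without a bias in the literals. Theorem~\ref{thm:planted} treats the Feistel ensemble with larger parameters, assuming learning with errors (LWE) with subexponential modulus. Planted formul\ae\ then cannot be recognized at any density, so the analogue of Feige's hypothesis holds for every $\alpha>\as$. If part of the planted solution is revealed, the values that can be recovered efficiently are exactly those given by Unit Propagation.

The Feistel ensemble was designed for these reductions, and its alphabet has superpolynomial size. For the original ensemble of uniformly random constraints, including alphabets of fixed size, we obtain unconditional bounds for restricted algorithms. Proposition~\ref{prop:dpll} covers DPLL without backtracking, with heuristics that may use the hypergraph in any way. Theorem~\ref{thm:query} covers, for large enough $d$, all algorithms that access the clauses through at most $c\,d^{1/k}N$ Unit Propagations. We prove nothing about unrestricted polynomial-time algorithms at fixed $d$.

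The closest earlier work is that of Vafa and Vaikuntanathan \cite{VV}. Following a question of Gamarnik \cite{Gam}, they derived from worst-case lattice problems the hardness of two dense problems, the symmetric perceptron and number partitioning, up to lower-order gaps from the known algorithms. We know of no earlier reduction that locates the exact computational threshold of a sparse random constraint satisfaction problem.

Several of our tools are borrowed. Hiding a linear map in a uniform matrix by adding a gadget matrix goes back to \cite{MP,GSW}, and Peikert and Shiehian \cite{PS} used it to build correlation-intractable hash functions. Replacing uniform matrices by noisy matrices of low rank comes from \cite{GKPV,AKPW}. The query bound uses deferred sampling in the manner of \cite{Shoup,CR}. What is new is the use of a Feistel network to hide the \emph{coefficients} of a linear system inside uniquely extendible clauses. These coefficients can be made to cancel precisely where leaf removal, or Unit Propagation, stops.

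The paper is organized as follows. Section~\ref{sec:def} defines the problems and recalls known results. Section~\ref{sec:phase} locates the satisfiability threshold, and Section~\ref{sec:hidden} describes the hidden linear systems. Sections~\ref{sec:search} and~\ref{sec:planted} contain the two reductions, and Section~\ref{sec:latin} the unconditional bounds. Section~\ref{sec:concl} discusses the results.

\section{Problem definition and previously established results}
\label{sec:def}

\subsection{Uniquely extendible constraints and leaf removal}

A hypergraph $H$ has variables $i=1,\dots,N$ and clauses $a=1,\dots,M$. Each clause is a non-empty set of variables, and the same set may occur twice. A \emph{slot} is a pair $(a,i)$ with $i\in a$. A formula on $H$, over an alphabet of size $d$, attaches to each clause a \emph{uniquely extendible} relation: whatever values are given to all but one of its variables, exactly one value of the last variable satisfies it. Computing this value is a \emph{Unit Propagation}.

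A non-empty set $K$ of clauses is \emph{closed} if every variable that appears in $K$ appears in at least two clauses of $K$. The union of all closed sets is the \emph{core}. Leaf removal repeatedly deletes a clause containing a variable that appears in no other remaining clause, and it stops at the core. We write $\tau(H)$ for the smallest number of clauses whose deletion leaves an empty core.

As in \cite{CDMM,MRZ,Alt}, a \emph{seed} is an assignment of the variables of the core that satisfies its clauses, and a \emph{cluster} is the set of solutions with a given seed. For $k$-XORSAT the geometry of these sets is described rigorously in \cite{IKKM,AM}; we shall not need it. The following lemma is standard.

\begin{lemma}\label{lem:leaf}
Given a seed, a uniform element of its cluster can be sampled with at most $M$ Unit Propagations. All clusters have the same size. In particular, if the core is empty, a uniform solution can be sampled in this way.
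\end{lemma}

\begin{proof}
Suppose leaf removal deletes $a_1,\dots,a_r$ because of the variables $i_1,\dots,i_r$. The variable $i_j$ appears neither in $a_{j+1},\dots,a_r$ nor in the core. Give arbitrary values to the variables outside the core other than $i_1,\dots,i_r$. Then $a_r,\dots,a_1$ determine $i_r,\dots,i_1$ in turn. This is a bijection between the arbitrary values and the cluster.
\end{proof}

\subsection{The two thresholds of the random hypergraph}

Fix $k\ge3$. The \emph{random hypergraph of ratio $\alpha$} has $M=\lfloor\alpha N\rfloor$ independent uniform clauses of size $k$. An event holds w.h.p.\ if its probability tends to $1$ as $N\to\infty$. For a set $U$ of variables, $M(U)$ is the number of clauses contained in $U$. We use two known results.

\begin{description}
\item[Clustering threshold \cite{Molloy}, {\cite[Theorem 1.7]{Kim}}] Let
\[
\ac(k)=\min_{0<b<1}\frac{-\log(1-b)}{k\,b^{k-1}}.
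\]
For $\alpha<\ac$ the core is empty w.h.p. For $\alpha>\ac$, in the model where each $k$-set is present independently and $\alpha N$ are present on average, the core is empty with probability $\exp(-\Omega(N))$.
\item[Satisfiability threshold {\cite[Theorems 2.2 and 2.3]{FP}}] There is $\as(k)>\ac(k)$ with the following property. For $\alpha<\as$, w.h.p.\ $M(U)\le|U|$ for all $U$. For $\alpha>\as$, w.h.p.\ $M(U)>|U|$ for some $U$.
\end{description}
The number $\as(k)$ is also the threshold of $k$-XORSAT \cite{DGM}. For example, $\ac(3)\simeq0.818$ and $\as(3)\simeq0.918$. Both results have a robust form.

\begin{lemma}\label{lem:robust}
Let $H$ be the random hypergraph of ratio $\alpha$.

(a) If $\alpha<\as$, there is $\delta>0$ such that w.h.p.\ $M(U)\le(1-\delta)|U|$ for all $U$.

(b) If $\alpha>\ac$, there is $\delta>0$ such that w.h.p.\ $\tau(H)\ge\delta N$.
\end{lemma}

\begin{proof}
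(a) Let $1\le u\le\kappa N$, with $\kappa$ a small constant, and put $j=\lceil3u/4\rceil$. The probability that some set of size $u$ contains $j$ clauses is at most
\[
\binom Nu\binom Mj\Big(\frac uN\Big)^{kj}\le\Big[C\Big(\frac uN\Big)^{\frac34(k-1)-1}\Big]^u\le\Big[C\sqrt{u/N}\Big]^u ,
\]
where $C=C(\alpha)$. The sum over $u$ is $o(1)$ if $\kappa$ is small enough.

For larger sets, take $\alpha<\alpha'<\as$ and $\delta=\min\{1/4,(\alpha'-\alpha)\kappa^k/2\}$. Suppose that $H$ has a set with $|U|\ge\kappa N$ and $M(U)>(1-\delta)|U|$. Add independent clauses until the ratio is $\alpha'$. W.h.p.\ more than $\delta N$ of them fall inside $U$, which gives $M(U)>|U|$. As $\alpha'<\as$, such a set exists with probability $o(1)$.

(b) Take $\ac<\alpha''<\alpha'<\alpha$. The random hypergraph of ratio $\alpha'$ has an empty core with probability at most $\exp(-cN)$, for some $c>0$. Indeed, a repeated clause forms a closed set. Conditionally on having none, the hypergraph can be coupled to contain the binomial one with mean $\alpha''N$, except with exponentially small probability.

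Now let $\delta<\alpha-\alpha'$. If $\tau(H)<\delta N$, deleting some $\lfloor\delta N\rfloor$ clauses empties the core. By the union bound this has probability at most $\binom M{\lfloor\delta N\rfloor}\exp(-cN)$, which is $o(1)$ for small $\delta$.
\end{proof}

\subsection{Definition of the random ensembles}

In the \emph{Latin ensemble} on $H$, each clause receives an independent, uniformly random, uniquely extendible relation. This is the model of \cite{CM,AMZ}, and for $d=2$ it is $k$-XORSAT. See \cite{GM} for recent work on models of this kind.

The \emph{Feistel ensemble} has two parameters, an integer $\lambda$ and an odd prime $q$. Put
\[
G=\Z_q^\lambda,\qquad Q=|G|,\qquad \ell=\lambda\lceil\log_2q\rceil .
\]
The alphabet is $G^2$, so that $d=Q^2$, and we write $x_i=(u_i,v_i)$. For $u\in G$ let $[u]\in\{0,1\}^\ell$ list the binary digits of its coordinates. Let $J\in\Z_q^{\lambda\times\ell}$ be the matrix of powers of two such that $J[u]=u$ for all $u$.

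A \emph{key} is a triple of matrices $A,B,C\in\Z_q^{\lambda\times\ell}$. It defines a map $\pi(u,v)=(u',v'')$ by three Feistel rounds:
\begin{equation}\label{eq:feistel}
v'=v+A[u],\qquad u'=u+B[v'],\qquad v''=v'+C[u'] .
\end{equation}
Each round is undone by a subtraction. Thus $\pi$ is a permutation of $G^2$, and both $\pi$ and $\pi^{-1}$ are computable in polynomial time.

Every slot $(a,i)$ receives an independent uniform key, with permutation $\pi_{ai}$. Clause $a$ is the equation
\begin{equation}\label{eq:clause}
F_a(x):=\sum_{i\in a}\pi_{ai}(x_i)=y_a .
\end{equation}
It is uniquely extendible, and Unit Propagation takes polynomial time. A formula is presented by listing $H$, the keys and the $y_a=(y_a^1,y_a^2)\in G^2$. There are two ways of choosing the right-hand sides.
\begin{description}
\item[Uniform Ensemble $\PU$] The $y_a$ are independent and uniform.
\item[Planted Ensemble $\PP$] A uniform assignment $x^*$ is drawn, and $y_a=F_a(x^*)$.
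\end{description}

\subsection{Hardness hypotheses}

An algorithm is \emph{efficient} if it is a family of randomized circuits of polynomial size. A quantity is \emph{negligible} if it is eventually smaller than every inverse polynomial. We consider hypergraphs with at most $L$ slots, where $L=L(N)\ge N$ is polynomially bounded.

\begin{description}
\item[Hypothesis SIS] Let $m$ and $\log q$ be polynomially bounded in $\lambda$, with $q\ge\lambda\sqrt m$ prime. Given a uniform $W\in\Z_q^{\lambda\times m}$, an efficient algorithm finds a non-zero $z\in\{-1,0,1\}^m$ with $Wz=0$ only with negligible probability.
\end{description}
An algorithm violating this hypothesis would approximate the shortest independent vectors problem, on \emph{every} lattice of dimension $\lambda$, within a factor $\tilde O(\sqrt{m\lambda})$ \cite{Ajtai,MR,GPV}.

We call $(\lambda,q)$ \emph{admissible} if $q\ge\lambda\sqrt{2L\ell+1}$ and, for some constant $\gamma>0$, we have $N^\gamma\le\lambda\le N^{1/\gamma}$ and $\log q\le N^{1/\gamma}$. For the random hypergraph one may take $\lambda=\lceil N^\gamma\rceil$ with any $0<\gamma\le1$, and any prime $q\in[N^3,2N^3]$. A variable then has $O(N^\gamma\log N)$ bits.

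Let $\chi_n$ be the law of a centred Gaussian of variance $n$, rounded to an integer and conditioned to lie in $[-n,n]$.
\begin{description}
\item[Hypothesis LWE] There is $\theta\in(0,1)$ such that the following holds for primes $q\le2^{n^\theta}$ and for $\lambda$ polynomially bounded in $n$. Let $P\in\Z_q^{\lambda\times n}$ and $r\in\Z_q^n$ be uniform, and let $e\sim\chi_n^{\otimes\lambda}$. Efficient algorithms distinguish $(P,Pr+e)$ from a uniform pair only with negligible advantage.
\end{description}
This follows from the worst-case quantum hardness of approximating lattice problems within factors $2^{O(n^\theta)}$ \cite{Regev,PRS}. We call the parameters \emph{large} if
\begin{equation}\label{eq:large}
2^{L^2}\le q\le2^{L^2+1},\qquad n=\big\lceil(L^2+1)^{1/\theta}\big\rceil,\qquad\lambda=12Ln .
\end{equation}
Large parameters are admissible, and formul\ae\ still have polynomial length.

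\section{Satisfiability from the first and second moments}
\label{sec:phase}

Hardness is only meaningful where solutions exist, so we first locate the satisfiability threshold. We shall use repeatedly the following fact. If $u\ne\tilde u$ and $A$ is uniform, then $A([u]-[\tilde u])$ is uniform on $G$, because $[u]-[\tilde u]$ has an entry equal to $\pm1$.

\begin{lemma}\label{lem:pair}
Let $x$ and $\tilde x$ differ on some variable of the clause $a$. Over the choice of the keys, $\Prob[F_a(x)=F_a(\tilde x)]\le2/d$. If $u_i\ne\tilde u_i$ for some $i\in a$, this probability is at most $(1+2/Q)/d$.
\end{lemma}

\begin{proof}
Consider one slot whose two inputs differ, and denote differences by $\Delta$. There are two cases.

If $\Delta u=0$, then $\Delta v'=\Delta v\ne0$ and $\Delta u'$ is uniform. Given $\Delta u'\ne0$, the difference $\Delta v''$ is uniform. So $\Delta\pi$ equals $(0,\Delta v)$ with probability $1/Q$, and takes any other value with probability at most $Q^{-2}$.

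If $\Delta u\ne0$, then $\Delta v'$ is uniform. Given $\Delta v'\ne0$ the difference $\Delta u'$ is uniform, and otherwise $\Delta u'=\Delta u$. Finally, $\Delta v''$ is uniform given $\Delta u'\neq0$, and equals $\Delta v'$ otherwise. Hence
\[
\Prob[\Delta\pi=(u_0,v_0)]\le Q^{-2}\big(1+\mathbb I[u_0=\Delta u]\big).
\]

In both cases each value of $\Delta\pi$ has probability at most $1/Q$, and each value of its first half has probability at most $2/Q$.

If $x$ and $\tilde x$ differ on only one variable of $a$, the event in the lemma is impossible. Otherwise take two variables $i,j\in a$ on which they differ, with $u_i\ne\tilde u_i$ if possible, and condition on the other slots. The event prescribes the sum of the independent differences $\Delta\pi_{ai}$ and $\Delta\pi_{aj}$. Its probability is at most $Q^{-2}(1+2/Q)$ if $u_i\ne\tilde u_i$, and at most $Q^{-2}+Q^{-1}\cdot Q^{-1}$ if not.
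\end{proof}

\begin{proposition}\label{prop:sat}
Let $H$ be the random hypergraph of ratio $\alpha$. Let $Z$ be the number of solutions of a formula drawn from $\PU$ or from the Latin ensemble.

(a) If $d=N^{\omega(1)}$ and $\alpha<\as$, then $Z/d^{N-M}\to1$ in probability.

(b) If $d\to\infty$ and $\alpha>\as$, then $Z=0$ w.h.p.

(c) In the Latin ensemble, if $\alpha<\as$, $\epsilon>0$ and $d\ge d_1(k,\alpha,\epsilon)$, then w.h.p.\ some assignment violates at most $\epsilon N$ clauses.
\end{proposition}

\begin{proof}
Condition on $H$. An assignment satisfies each clause independently with probability $1/d$, so $\E Z=d^{N-M}$. If $M(U)>|U|$, the expected number of assignments of $U$ that satisfy the clauses inside $U$ is at most $1/d$. This proves (b).

Now assume the conclusion of Lemma~\ref{lem:robust}(a). For a pair of assignments, let $U$ be the set of variables on which they agree. In the Feistel ensemble let also $U'\supseteq U$ be the set on which their first halves agree. A uniform pair has prescribed sets $U$ and $U'$ with probability at most $d^{-|U|}Q^{-|U'\setminus U|}$. By Lemma~\ref{lem:pair},
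\begin{align*}
\frac{\E Z^2}{(\E Z)^2}&\le\Big(1+\frac2Q\Big)^M\sum_{U\subseteq U'}d^{M(U)-|U|}\,Q^{-|U'\setminus U|}\,2^{M(U')}\\
&\le\Big(1+\frac2Q\Big)^M\Big(1+\frac2Q+2d^{-\delta}\Big)^N .
\end{align*}

The Latin ensemble is invariant under relabelling the values in any one slot. So, given that $x$ satisfies a clause, an assignment that differs from $x$ on that clause satisfies it with probability at most $1/(d-1)$. The same computation gives
\[
\frac{\E Z^2}{(\E Z)^2}\le(1+2/d)^M(1+d^{-\delta})^N .
\]
Both bounds tend to $1$ when $d=N^{\omega(1)}$, and Chebyshev's inequality proves (a).

For (c) we use an argument of Frieze \cite{Frieze}. The last bound gives $\Prob[Z>0]\ge\exp(-\beta N)$, with $\beta=2\alpha/d+d^{-\delta}$. The minimum number $E_0$ of violated clauses changes by at most $1$ when one relation is changed. The bounded differences inequality gives $\Prob[E_0=0]\le\exp(-2(\E E_0)^2/M)$, so $\E E_0\le N\sqrt{\alpha\beta/2}$. It also gives $E_0\le\E E_0+o(N)$ w.h.p.
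\end{proof}

Given $H$, the density of $\PP$ with respect to $\PU$ is $Z/\E Z$. Given a planted formula, $x^*$ is uniform among its solutions. Under the conditions of (a), a formula from $\PU$ together with a uniform solution is therefore within total variation distance $o(1)$ of a formula from $\PP$ together with $x^*$.

\section{Linear systems hidden in the Feistel ensemble}
\label{sec:hidden}

Choose three integers $(s,t,r)$, which we call \emph{shifts}, and write a key as
\[
A=A^\circ+sJ,\qquad B=B^\circ+tJ,\qquad C=C^\circ+rJ .
\]
If $A^\circ,B^\circ,C^\circ$ are uniform then so is the key, whatever the shifts are. The formula therefore contains no information about them.

Define the \emph{residuals} $\xi=A^\circ[u]$, $\eta=B^\circ[v']$ and $\zeta=C^\circ[u']$. Since $J[u]=u$, the rounds (\ref{eq:feistel}) become
\begin{align}
v'&=su+v+\xi,\label{eq:r1}\\
u'&=(1+st)u+tv+t\xi+\eta,\label{eq:r2}\\
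v''&=(s+r+rst)u+(1+rt)v+(1+rt)\xi+r\eta+\zeta .\label{eq:r3}
\end{align}
Up to a linear combination of residuals, $\pi$ thus acts on $(u,v)$ as the matrix
\[
T(s,t,r)=\begin{pmatrix}1+st&t\\ s+r+rst&1+rt\end{pmatrix}.
\]
This matrix has determinant $1$, so it never vanishes. But two or more such matrices can cancel.

\begin{lemma}\label{lem:zero}
For every $j\ge2$ there are $j$ triples of shifts whose matrices $T$ sum to zero, with the following properties. All the $t$ lie in $\{-1,0,1\}$ and are not all zero. The $s$ take at least two values modulo $q$. If $j\ge3$, the first rows of the matrices span $\Z_q^2$.
\end{lemma}

\begin{proof}
Each of the following three families sums to zero:
\begin{align*}
\mathrm{I}:\quad&T(0,1,0)=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad T(2,-1,2)=\begin{pmatrix}-1&-1\\0&-1\end{pmatrix};\\
\mathrm{II}:\quad&T(-1,1,-1)=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad T(1,-1,1)=\begin{pmatrix}0&-1\\1&0\end{pmatrix};\\
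\mathrm{III}:\quad&T(0,0,0)=\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad T(-1,1,-2)=\begin{pmatrix}0&1\\-1&-1\end{pmatrix},\\
&T(2,-1,1)=\begin{pmatrix}-1&-1\\1&0\end{pmatrix}.
\end{align*}
Take family I if $j$ is even and family III if $j$ is odd, and complete it with copies of II. The values $s=0$ and $s=2$ both occur. For $j\ge3$ the first rows include $(0,1)$ and one of $(1,1)$ and $(1,0)$.
\end{proof}

We shall apply this lemma in two ways. Applied to the slots of each \emph{variable} of a closed set, it makes the hidden equations linearly dependent. Applied to the slots of each \emph{clause}, it makes them invariant under a common translation of the variables.

\section{Bounds on the values of $\alpha$ for which efficient algorithms can succeed}
\label{sec:search}

\subsection{Reduction from short integer solutions}

The following reduction requires no hypothesis and holds for all $\lambda$ and $q$.

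\begin{proposition}\label{prop:red}
Let $H$ have at most $L$ slots, and let $K$ be a closed set of its clauses. There is a randomized polynomial-time map from matrices $W\in\Z_q^{\lambda\times(2L\ell+1)}$ to formul\ae\ on $H$ which sends the uniform law exactly to $\PU$. From either of the following, one can then compute in polynomial time a non-zero vector $z$ with entries in $\{-1,0,1\}$ and $Wz=0$:

(a) an assignment that satisfies the clauses of $K$;

(b) two assignments $x,\tilde x$ that differ on a variable of $K$ and have $F_a(x)=F_a(\tilde x)$ for all $a\in K$.
\end{proposition}

\begin{proof}
Cut $W$ into two blocks $A^\circ_{ai}$ and $B^\circ_{ai}$ for each slot, a last column $w$, and possibly some unused columns. Every variable $i$ of $K$ has at least two slots in $K$. Give these slots shifts from Lemma~\ref{lem:zero}, so that
\begin{equation}\label{eq:cancel}
\sum_{a\in K:\,a\ni i}T(s_{ai},t_{ai},r_{ai})=0 .
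\end{equation}
Give zero shifts to all other slots. Set $A_{ai}=A^\circ_{ai}+s_{ai}J$ and $B_{ai}=B^\circ_{ai}+t_{ai}J$, and draw the $C_{ai}$ uniformly. Draw the $y_a$ uniformly subject to $\sum_{a\in K}y^1_a=-w$. If $W$ is uniform, all keys and right-hand sides are independent and uniform.

For any assignment $x$, sum the first half $F^1_a(x)$ of $F_a(x)$ over $a\in K$, using (\ref{eq:r2}). By (\ref{eq:cancel}) the terms linear in $(u_i,v_i)$ cancel, variable by variable. What remains is
\begin{equation}\label{eq:sum}
\sum_{a\in K}F^1_a(x)=\sum_{a\in K}\sum_{i\in a}\Big(A^\circ_{ai}\,t_{ai}[u_i]+B^\circ_{ai}[v'_{ai}]\Big)=Wz(x).
\end{equation}
Here $z(x)$ consists of the blocks $t_{ai}[u_i]$ and $[v'_{ai}]$ for the slots of $K$, and of zeros elsewhere.

In case (a) the left-hand side of (\ref{eq:sum}) is $-w$. We take for $z$ the vector $z(x)$ with its last entry changed to $1$.

In case (b) we take $z=z(x)-z(\tilde x)$. Then $Wz=0$, and the entries of $z$ lie in $\{-1,0,1\}$. Let $i$ be a variable of $K$ with $x_i\ne\tilde x_i$, and take a slot $(a,i)$ of $K$ with $t_{ai}\ne0$. The pair $(u_i,v'_{ai})$ determines $x_i$, so one of the two blocks of $z$ belonging to this slot is non-zero.
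\end{proof}

\begin{theorem}\label{thm:search}
Assume Hypothesis SIS and take admissible parameters. For every efficient algorithm there is a negligible $\nu(N)$ such that the following holds for all hypergraphs $H$ with at most $L$ slots.

(i) If the core of $H$ is non-empty, the algorithm solves a formula from $\PU$ with probability at most $\nu(N)$.

(ii) Given a formula from $\PP$ together with $x^*$, the algorithm outputs a solution outside the cluster of $x^*$ with probability at most $\nu(N)$.

(iii) Suppose in addition that the probability in Hypothesis SIS is eventually at most $2^{-\lambda^{\theta'}}$ for some $\theta'>0$, and that $\lambda^{\theta'}\ge2L$. Given a formula from $\PU$, the algorithm violates fewer than $\tau(H)$ clauses with probability at most $\nu(N)$.
\end{theorem}

\begin{proof}
For each $N$ fix a hypergraph that maximizes the probability in question; it can be built into the circuits. For (i), apply Proposition~\ref{prop:red}(a) with $K$ the core. This solves SIS, with $m=2L\ell+1$, with the same probability.

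For (ii) there is nothing to prove if the core is empty. Otherwise generate the keys in the same way, draw $x^*$, and put $y_a=F_a(x^*)$. The formula has law $\PP$. A solution with a different seed gives case (b) of the proposition.

For (iii), suppose the event has probability $p$. On this event the satisfied clauses contain a closed set. Choose $K$ uniformly among the closed sets of $H$; it suffices to guess a uniform set of clauses and give up unless it is closed. Conditionally on any closed $K$, the formula has law $\PU$. So with probability at least $2^{-M}p$ the set $K$ is closed and satisfied, and SIS is solved. Hence $p\le2^{M-\lambda^{\theta'}}\le2^{-L}$.
\end{proof}

\subsection{Algorithmic implications}

Each part of Theorem~\ref{thm:search} is matched by Lemma~\ref{lem:leaf}. If the core is empty the formula is easy. The cluster of $x^*$ can be sampled exactly. And an algorithm that is told which $\tau(H)$ clauses to discard can satisfy all the others.

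\begin{corollary}\label{cor:main}
Assume Hypothesis SIS, take admissible parameters and let $k\ge3$. Draw a formula from $\PU$ on the random hypergraph of ratio $\alpha$.

(i) If $\alpha<\ac(k)$, a polynomial-time algorithm w.h.p.\ outputs a uniformly distributed solution.

(ii) If $\ac(k)<\alpha<\as(k)$, the formula has $(1+o(1))d^{N-M}$ solutions w.h.p., but every efficient algorithm fails to find one w.h.p. Given a uniform solution, every efficient algorithm fails w.h.p.\ to find a solution in another cluster.

(iii) If $\alpha>\as(k)$, the formula is unsatisfiable w.h.p.
\end{corollary}

\begin{proof}
Admissible parameters have $d=N^{\omega(1)}$. Combine Lemmas~\ref{lem:leaf} and~\ref{lem:robust}, Proposition~\ref{prop:sat} with the remark that follows it, and Theorem~\ref{thm:search}.
\end{proof}

In case (ii) there are many clusters. If the core has $N'$ variables and $M'$ clauses, Lemma~\ref{lem:leaf} shows that their number is $(1+o(1))d^{N'-M'}$, and $N'-M'\ge\delta N'$ by Lemma~\ref{lem:robust}(a).

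Since Theorem~\ref{thm:search} holds for each hypergraph separately, it also applies inside the critical window. Up to a negligible term, the best success probability of an efficient algorithm is the probability that the core is empty. If clauses are added one at a time, the problem becomes hard at the clause that creates the core. The theorem applies equally to the formul\ae\ with mixed clause lengths studied in \cite{Alt}.

\section{Comparison of $\PU$ and $\PP$}
\label{sec:planted}

We now turn to planted formul\ae. For a set $V$ of variables, let $\overline V$ be its closure under Unit Propagation. It is obtained by repeatedly adding a variable that is the only missing one in some clause. No clause has exactly one variable outside $\overline V$.

\begin{theorem}\label{thm:planted}
Assume Hypothesis LWE and take the large parameters (\ref{eq:large}). The following statements hold uniformly over hypergraphs with at most $L$ slots.

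(i) Suppose an algorithm is given a formula from $\PP$ and the values of $x^*$ on a fixed set $V$. For $j\in\overline V$, the value $x^*_j$ can be computed in polynomial time. For $j\notin\overline V$, every efficient algorithm finds $x_j^*$ with negligible probability.

(ii) If every clause has at least three variables, efficient algorithms distinguish $\PP$ from $\PU$ only with negligible advantage.
\end{theorem}

\subsection{Degenerate keys}

Call a key matrix \emph{degenerate} if its unshifted part ($A^\circ$, $B^\circ$ or $C^\circ$) is drawn as $PX+E$. Here $P\in\Z_q^{\lambda\times n}$ and $X\in\Z_q^{n\times\ell}$ are uniform, and $E$ has independent entries of law $\chi_n$. These choices are independent for different matrices.

\begin{lemma}\label{lem:lossy}
Make any set of key matrices degenerate, with any prescribed shifts.

(a) The keys cannot be distinguished efficiently from uniform keys, except with negligible advantage.

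(b) Fix the degenerate matrices, and let $\omega$ be the list of their residuals in the evaluation of all the $F_a$ on an assignment. For large $N$, the list $\omega$ takes at most $Q^{1/2}$ values.
\end{lemma}

\begin{proof}
(a) Each column of $PX+E$ has the form $Pr+e$, with its own $r$ and $e$. Replace the columns by uniform ones, one at a time. There are at most $3L\ell$ steps, and each is undetectable by Hypothesis LWE. A uniform matrix remains uniform when it is shifted.

(b) For $b\in\{0,1\}^\ell$, the vector $P(Xb)+Eb$ takes at most $q^n(2n\ell+1)^\lambda$ values. There are at most $3L$ matrices. By (\ref{eq:large}), $q^{3Ln}=Q^{1/4}$. Since $n\ell$ is polynomial in $L$, we also have $(2n\ell+1)^{12L}\le q$ for large $N$, that is, $(2n\ell+1)^{3L\lambda}\le Q^{1/4}$.
\end{proof}

By (a), we may use degenerate keys in any efficient experiment at a negligible cost. By (b), the residuals then reveal little about the planted solution.

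\subsection{Optimality of Unit Propagation}

\begin{proof}[Proof of Theorem~\ref{thm:planted}(i)]
The first claim is immediate. For the second, let $S$ be the complement of $\overline V$, and make all key matrices degenerate. Every clause that meets $S$ has at least two slots in $S$. Give these slots shifts from Lemma~\ref{lem:zero}, and give zero shifts to all other slots.

Generate the planted solution by
\begin{equation}\label{eq:translate}
x^*_i=\tilde x_i+g\quad(i\in S),\qquad x^*_i=\tilde x_i\quad(i\notin S),
\end{equation}
where $\tilde x$ and $g=(g_1,g_2)\in G^2$ are independent and uniform. Write $T_{ai}$ for the matrix of the shifts of the slot $(a,i)$. By (\ref{eq:r2}) and (\ref{eq:r3}),
\begin{equation}\label{eq:invariant}
y_a=\sum_{i\in a}T_{ai}\tilde x_i+\Big(\sum_{i\in a\cap S}T_{ai}\Big)g+(\text{a linear function of }\omega).
\end{equation}
The coefficient of $g$ is zero. So the input of the algorithm is a function of the keys, $\tilde x$ and $\omega$.

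Fix the keys, $\tilde x$ and the random bits of the algorithm. As $g$ ranges over its $Q^2$ values, the output takes at most $Q^{1/2}$ values. It equals $x^*_j=\tilde x_j+g$ with probability at most $Q^{-3/2}$. Drawing $x^*$, running the algorithm and checking its answer is an efficient test on the keys. By Lemma~\ref{lem:lossy}(a), the probability is therefore negligible for uniform keys too.
\end{proof}

\subsection{Indistinguishability of the two ensembles}

We use the leftover hash lemma \cite{HILL}. Let $g$ be uniform on a finite set $\Phi$. Let $f:\Phi\to G$ be determined by an independent random seed, with $\Prob[f(g')=f(g'')]\le1/Q$ for all distinct $g',g''\in\Phi$. Then, jointly with the seed, $f(g)$ is within total variation distance $\frac12\sqrt{Q/|\Phi|}$ of an independent uniform element of $G$.

\begin{proof}[Proof of Theorem~\ref{thm:planted}(ii)]
Order the half right-hand sides as $y_1^1,y_1^2,\dots,y_M^1,y_M^2$. Let $\mathcal H_p$ be the ensemble in which the first $p$ are computed from $x^*$ and the others are uniform. Then $\mathcal H_0=\PU$ and $\mathcal H_{2M}=\PP$. It suffices to show that $\mathcal H_{p-1}$ and $\mathcal H_p$ are indistinguishable, uniformly in $p$.

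Let the $p$th half belong to the clause $a$. Give the slots of every clause shifts from Lemma~\ref{lem:zero}, and use (\ref{eq:translate}) with $S$ the set of all variables. Make all key matrices outside $a$ degenerate. Inside $a$ there are two cases.
\begin{itemize}
\item If the $p$th half is $y_a^1$, make the $A_{ai}$ degenerate. The uniform matrices $B_{ai}$ will be the seed. The $C_{ai}$ are uniform and play no role.
\item If the $p$th half is $y_a^2$, make the $A_{ai}$ and the $B_{ai}$ degenerate. The uniform matrices $C_{ai}$ will be the seed.
\end{itemize}
By Lemma~\ref{lem:lossy}(a), this affects both $\mathcal H_{p-1}$ and $\mathcal H_p$ negligibly.

Condition on $\tilde x$, on all key matrices except the seed, and on $\omega$. In each slot the degenerate rounds come before the others, so $\omega$ does not depend on the seed. Thus $g$ is uniform on a fibre $\Phi$ of the map $g\mapsto\omega$, and is independent of the seed.

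The first $p-1$ halves are now fixed. For clauses other than $a$ this follows from (\ref{eq:invariant}). For $y_a^1$, in the second case, it follows from (\ref{eq:r2}), since the first rows of the $T_{ai}$ sum to zero.

In the first case, (\ref{eq:r1}) gives on $\Phi$
\[
y_a^1=\sum_{i\in a}u_i+\sum_{i\in a}B_{ai}[v'_{ai}],\qquad v'_{ai}=\text{constant}+s_{ai}g_1+g_2 .
\]
The $s_{ai}$ take two values modulo $q$, so the map $g\mapsto(v'_{ai})_{i\in a}$ is injective on $\Phi$. In the second case, (\ref{eq:r2}) gives on $\Phi$
\[
y_a^2=\sum_{i\in a}v'_{ai}+\sum_{i\in a}C_{ai}[u'_{ai}],\qquad u'_{ai}=\text{constant}+(1+s_{ai}t_{ai})g_1+t_{ai}g_2 .
\]
Since $|a|\ge3$ the first rows span $\Z_q^2$, so the map $g\mapsto(u'_{ai})_{i\in a}$ is injective on $\Phi$.

In either case, two distinct elements of $\Phi$ present different binary vectors to some matrix of the seed. The difference between the corresponding values of the $p$th half is then uniform on $G$, and the leftover hash lemma applies.

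There are at most $Q^{1/2}$ fibres, so $\E[1/|\Phi|]\le Q^{1/2}/Q^2$. With degenerate keys, the total variation distance between $\mathcal H_{p-1}$ and $\mathcal H_p$ is therefore at most
\[
\tfrac12\,\E\sqrt{Q/|\Phi|}\le\tfrac12\,Q^{-1/4},
\]
which is negligible.
\end{proof}

\begin{corollary}\label{cor:feige}
Assume Hypothesis LWE, take large parameters, and let $k\ge3$ and $\alpha>\as(k)$. On the random hypergraph of ratio $\alpha$, formul\ae\ from $\PU$ are unsatisfiable w.h.p. Yet an efficient algorithm that never refutes a satisfiable formula refutes only a negligible fraction of them. More generally, any efficient algorithm declares formul\ae\ from $\PU$ and from $\PP$ unsatisfiable with the same probability, up to a negligible term.
\end{corollary}

\begin{proof}
Planted formul\ae\ are satisfiable. Apply Proposition~\ref{prop:sat}(b) and Theorem~\ref{thm:planted}(ii).
\end{proof}

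The obstruction in Theorem~\ref{thm:planted}(i) is not a lack of information. Fix $\epsilon>0$. For large $\alpha$, a union bound shows that w.h.p.\ every set of at least $\epsilon N$ variables meets at least $2N$ clauses. By Lemma~\ref{lem:pair}, the expected number of solutions that differ from $x^*$ on so many variables is at most $d^N(2/d)^{2N}=o(1)$. The formula alone thus determines almost all of $x^*$. But the closure of $V=\emptyset$ is empty, so no single value can be found efficiently.

\section{Unconditional bounds for the Latin ensemble}
\label{sec:latin}

We return to uniformly random relations. The alphabet may now have fixed size and no hypothesis is needed, but the algorithms are restricted in how they access the clauses.

\subsection{Non-poissonian heuristics for DPLL}

A \emph{blind heuristic} assigns the variables one at a time and never backtracks. At each step it either chooses a variable and a value, or chooses a clause with a single unassigned variable and performs the Unit Propagation. Its choices may be any randomized function of $H$ and of the previous steps. It has no other access to the relations.

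This class contains the poissonian heuristics of \cite{Alt}, and all heuristics based on degrees or on neighbourhoods of any radius. The following elementary bound settles the question of \cite{Alt} for this class.

\begin{proposition}\label{prop:dpll}
In the Latin ensemble, for every $d\ge2$ and every $H$, a blind heuristic finds a solution with probability at most $d^{-\tau(H)}$. On the random hypergraph this is w.h.p.\ exponentially small for $\alpha>\ac$. For $\alpha<\ac$, some blind heuristic succeeds w.h.p.
\end{proposition}

\begin{proof}
Let the heuristic run to the end, ignoring contradictions, and let $\mathcal K$ be the set of clauses used for Unit Propagation. Suppose $\mathcal K$ contains a closed set. Among the variables of that set, the last one to be assigned belongs to two of its clauses. Both clauses would have been used to assign it, which is impossible.

Hence at least $\tau(H)$ clauses lie outside $\mathcal K$. Conditionally on the run, their relations are independent and uniform, so each is satisfied with probability $1/d$. The last two claims follow from Lemma~\ref{lem:robust}(b) and from the procedure of Lemma~\ref{lem:leaf}, which is a blind heuristic.
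\end{proof}

\subsection{Arbitrary algorithms with a bounded number of propagations}

A \emph{query algorithm} knows $H$ and has unlimited computing power. A query specifies a clause and values for all but one of its variables, and the answer is the value forced on the remaining variable. Queries may be adaptive, and need not be consistent with any one assignment. This allows for backtracking, restarts and local search.

\begin{theorem}\label{thm:query}
Fix $k\ge3$, $\alpha>0$ and $\epsilon>0$. There are $c>0$ and $d_0$ such that the following holds for the Latin ensemble on the random hypergraph of ratio $\alpha$, with any $d=d(N)\ge d_0$. An algorithm that makes at most $c\,d^{1/k}N$ queries outputs, w.h.p., an assignment that violates at least $\tau(H)-\epsilon N$ clauses.
\end{theorem}

\begin{proof}
By Chebyshev's inequality, w.h.p.\ $\sum_i\deg(i)^2\le C_0N$ for some $C_0=C_0(k,\alpha)$. Fix such an $H$.

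Generate the relation of clause $a$ as follows. Draw a uniform uniquely extendible relation $\mathcal R_a$ and independent uniform permutations $\sigma_{ai}$ of the alphabet. Declare that $x$ satisfies $a$ when $(\sigma_{ai}(x_i))_{i\in a}\in\mathcal R_a$. This gives the Latin ensemble. We condition on the $\mathcal R_a$ and reveal the permutations only as needed.

To answer a query, go through the $k-1$ given values one at a time. If the image of a value is not yet known, draw it uniformly among the unused images of that slot. We call this a \emph{forward exposure} of the value. The relation $\mathcal R_a$ now forces an image in the last slot. If its preimage is not yet known, draw it uniformly among the unused values of that slot. We call this a \emph{backward exposure} of the value drawn. When the algorithm outputs $x$, expose forward each $x_i$ in every slot of $i$ where it is not yet exposed.

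Let $\rho\le1$ be a small constant and put $h=\lfloor(\rho d)^{1/k}\rfloor$. Choose $d_0$ so that $2\le h\le d/2$. A clause is \emph{heavy} if it receives at least $h$ queries. An exposure is \emph{early} if it is made during one of the first $h-1$ queries to its clause, or if it is a final exposure in a clause that is not heavy. Each slot has at most $h$ early exposures, and in each clause they precede all other exposures.

An early exposure in the slot $(a,i)$ is \emph{lucky} in either of two cases.
\begin{itemize}
\item It is forward, and the image drawn forms an element of $\mathcal R_a$ with images already exposed in the other $k-1$ slots of $a$. At most $h^{k-1}$ images do so. The conditional probability is thus at most $2h^{k-1}/d$.
\item It is backward, and the value drawn has already had an early exposure in another slot of the variable $i$. There are at most $h\deg(i)$ such values. The conditional probability is thus at most $2h\deg(i)/d$.
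\end{itemize}
Along any run these conditional probabilities sum to at most
\[
kMh\cdot\frac{2h^{k-1}}d+\frac{2h^2}d\sum_i\deg(i)^2\le2(k\alpha+C_0)\rho N=:\mu .
\]
Let $Y$ count the lucky exposures so far, and let $\Sigma$ be the sum of their conditional probabilities so far. Then $\exp(Y-2\Sigma)$ is a supermartingale. So the final count satisfies $\Prob[Y\ge\epsilon N/2]\le\exp(2\mu-\epsilon N/2)$. Choose $\rho$ so that $2\mu\le\epsilon N/4$; then $Y<\epsilon N/2$ w.h.p.

With $c=\epsilon\rho^{1/k}/4$, the number of heavy clauses is at most $c\,d^{1/k}N/h\le\epsilon N/2$.

Delete the violated clauses, the heavy clauses, and the clauses with a lucky exposure. We claim that the remaining clauses contain no closed set $K$. Otherwise, consider the exposure of $x_i$ in each slot $(a,i)$ of $K$. All of these are early. Take the one that occurs last.

If it is forward, the other $k-1$ values of $x$ in the clause $a$ were exposed before it. Since $x$ satisfies $a$, it is lucky. If it is backward, the variable $i$ has another slot in $K$, where $x_i$ was exposed before, and again it is lucky. Both cases contradict the deletion.

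We have therefore deleted at least $\tau(H)$ clauses. W.h.p.\ at most $\epsilon N$ of them are heavy or have a lucky exposure.
\end{proof}

By Lemma~\ref{lem:leaf}, $M$ queries suffice to violate at most $\tau(H)$ clauses. So $\tau(H)$ is the optimum in this model, up to $\epsilon N$. It vanishes w.h.p.\ below $\ac$ and is linear in $N$ above $\ac$. For $\ac<\alpha<\as$ and large $d$, Proposition~\ref{prop:sat}(c) shows that far better assignments exist. For $d=N^{\omega(1)}$ the formula is even satisfiable in this range, and no polynomial number of queries finds a solution.

\section{Conclusions and perspectives}
\label{sec:concl}

In the Feistel ensemble, under the stated hypotheses, the two elementary rules studied in \cite{Alt} are optimal among all efficient algorithms. Leaf removal finds a solution whenever any efficient algorithm can, and Unit Propagation recovers every planted value that any efficient algorithm can. The reason is the same in both cases. Where the rule stops, at least two slots meet at every variable or at every clause, and the hidden coefficients can be made to cancel.

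The size of the alphabet is the main restriction. Proposition~\ref{prop:red} holds for all parameters, so stronger hypotheses allow smaller alphabets. Suppose that SIS with $m,q\le2^{\lambda^{\theta'}}$ and $q\ge\lambda\sqrt m$ resists circuits of size $2^{\lambda^{\theta'}}$, even with success probability $2^{-\lambda^{\theta'}}$. Then one may take $\lambda=\lceil(\log N)^{2/\theta'}\rceil$ in Corollary~\ref{cor:main}, and variables have polylogarithmic length. The method cannot reach $d=N^{O(1)}$, because the SIS instance lives in a group of order $\sqrt d$ and can be solved in time polynomial in $d$ and $N$. Some restriction on $d$ is necessary in any case, since for $d=2$ Gaussian elimination works up to $\as$.

It would be interesting to obtain Theorem~\ref{thm:planted} from LWE with polynomial modulus, and Theorem~\ref{thm:search}(iii) from Hypothesis SIS alone. A harder question is whether a reduction of this kind exists for a problem, such as $k$-SAT, in which clustering and freezing occur at different densities.

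\end{document}
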